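# The Curse of Memory in State-space Models Survives Every Reparameterization of the Recurrent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which targets a state-space model (SSM) can approximate in a way that tolerates small changes of its weights. Wang and Li proved that such targets have exponentially decaying memory if the weights and hidden states are bounded and the recurrent weights are trained directly. They proposed reparameterizing the recurrent weights as a remedy. We prove that the same conclusion holds under **every** such reparameterization, at every depth, and without a bound on the hidden states. We also characterize the targets that admit stable bounded-weight approximations on bounded inputs. The direct, exponential and softplus parameterizations give exactly the same class. Finally, we examine the weight bound. For tanh-like and linear activations it can be dropped at depth one. It cannot be dropped in general: with large weights and no reparameterization, four tanh layers stably approximate a broad class of nonlinear targets, including targets with polynomial memory.

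## 1 Introduction

Many sequence tasks require a model to use inputs from the distant past. State-space models such as S4 (Gu et al., 2022), S5 (Smith et al., 2023) and the LRU (Orvieto et al., 2023) do well on such tasks. They differ from classical recurrent neural networks (RNNs) in having a linear recurrence, and their recurrent weights are often trained through a map such as $w\mapsto -e^{w}$.

Classical RNNs suffer from a *curse of memory*: the targets they approximate stably must forget exponentially fast (Li et al., 2021; Wang et al., 2024). Wang and Li (2024), cited below as [WL], extended this to SSMs without reparameterization. Their argument is that an eigenvalue near zero can be pushed across zero by a small perturbation. A reparameterization prevents this, which suggests that it lifts the curse.

**We show that it does not, when all weights are perturbed as the definition of stable approximation requires.** Perturbations of the input weights, biases and readout already force exponential forgetting, even if the recurrent weights never move.

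Our contributions are the following.

1. We prove the curse of memory for bounded-weight SSMs of any depth under **any parameterization** of the recurrent weights. Compared with the main theorem of [WL], the hypotheses are weaker and the conclusion covers all inputs.
2. We prove a matching converse on bounded inputs. It gives an exact description of the stably approximable targets, in which the parameterization plays no role.
3. We remove the weight bound at depth one, and show by example that this fails at depth two. With unbounded weights, a four-layer SSM can measure its own perturbed decay rates and correct for them. Its asymptotic perturbation error is then **zero at every perturbation radius**.

**Notation.** Sequences are written in bold, and $\|\mathbf x\|_\infty=\sup_t|x_t|_\infty$. The symbol $|\cdot|_2$ is the Euclidean norm for vectors and the spectral norm for matrices. A dot denotes a time derivative and $\circ$ the entrywise product. The index $m$ labels a sequence of models, whose widths are arbitrary.

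## 2 Background

This section recalls the framework of [WL] and adds two variants of its notion of stability.

### 2.1 State-space models

An SSM of depth $\ell$ is given by $z^0=x$ and

$$
\dot h^k_t=\Lambda^k h^k_t+U^k z^{k-1}_t+b^k,\qquad z^k_t=\sigma(h^k_t)\quad(1\le k\le\ell),\qquad \widehat H_t(\mathbf x;\theta)=c^\top z^\ell_t. \tag{1}
$$

As in [WL], the recurrent matrices are real and diagonal. We write $\Lambda^k=-\mathrm{Diag}(\lambda^k_i)$. We call $\lambda_i^k>0$ the *rate* of neuron $i$, and $(U^kz^{k-1}+b^k)_i$ its *drive*. The model starts at time $-\infty$, meaning that

$$
h^k_t=\int_0^\infty e^{\Lambda^k s}\,(U^kz^{k-1}_{t-s}+b^k)\,ds .
$$

For the zero input, $h^k$ and $z^k$ are constant. These *rest values* are denoted by $\bar h^k$ and $\bar z^k$.

The weight norm $|\theta|_2$ is the largest of the norms of $\Lambda^k,U^k,b^k,c$. A *parameterization* is a function $f$ with $\Lambda^k_{ii}=f(w^k_i)$, where $w$ is the trained variable. The *direct* parameterization is $f(w)=w$. A bound on $|\theta|_2$ does not bound $w$, and it allows rates to approach zero.

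**Assumption 2.1.** The activation $\sigma$ is nondecreasing, nonconstant and $L_0$-Lipschitz.

This assumption holds throughout. It covers all activations allowed in [WL], as well as ReLU and hardtanh.

### 2.2 Sequence modeling as functional approximation

Inputs lie in $\mathcal X=C_0(\mathbb R,\mathbb R^d)$. A *target* is a causal, time-homogeneous family $\mathbf H=\{H_t\}$ of continuous functionals on $\mathcal X$ with $H_t(\mathbf 0)=0$. Errors are measured by

$$
\|\mathbf G\|_{W^{1,\infty}}=\sup_t\big(\|G_t\|_\infty+\|\dot G_t\|_\infty\big),\qquad 
\|G_t\|_\infty=\sup_{\mathbf x}\frac{|G_t(\mathbf x)|}{1+\|\mathbf x\|_\infty}+|G_t(\mathbf 0)|. \tag{2}
$$

### 2.3 Memory function and stable approximation

**Definition 2.2 (Memory function, [WL]).** With $\mathbf u^x_t=x\,\mathbf 1_{\{t\ge0\}}$, put

$$
\mathcal M(\mathbf H)(t)=\sup_{x\ne0}\frac{|\frac{d}{dt}H_t(\mathbf u^x)|}{1+|x|_\infty}.
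$$

Here $H_t(\mathbf u^x)$ is the limit along uniformly bounded inputs in $\mathcal X$ that converge to $\mathbf u^x$ almost everywhere. This limit exists wherever we use it. If the derivative does not exist, we use the upper limit of the absolute right difference quotients.

**Definition 2.3 (Stable approximation, [WL]).** A *$\beta$-perturbation* changes each $w^k_i$, each $U^k$, each $b^k$ and $c$ by at most $\beta$. Let $E_m(\beta)$ be the supremum of $\|\mathbf H-\widehat{\mathbf H}(\cdot;\tilde\theta)\|_{W^{1,\infty}}$ over the $\beta$-perturbations $\tilde\theta$ of $\theta_m$. A model with a nonpositive rate counts as having infinite error. Put $E(\beta)=\limsup_m E_m(\beta)$. The approximation is *$\beta_0$-stable* if $E(0)=0$ and $E$ is finite and continuous on $[0,\beta_0]$, where $\beta_0>0$.

We call it *locally stable* if, for some $\beta_0>0$ and every $R$, the same holds with the inputs in (2) restricted to $\|\mathbf x\|_\infty\le R$.

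**Definition 2.4 (Weak stability).** A *vanishing perturbation* of $(\theta_m)$ is a sequence $(\tilde\theta_m)$ with the same recurrent matrices and with $|\tilde\theta_m-\theta_m|_2\to0$. The sequence $(\theta_m)$ is a *weakly stable* approximation of $\mathbf H$ if

$$
\widehat H_t(\mathbf x;\tilde\theta_m)\to H_t(\mathbf x)
$$

for every vanishing perturbation, every $t$, and every compactly supported $\mathbf x\in\mathcal X$.

Weak stability does not involve $f$. A stable or locally stable approximation, under any $f$, is weakly stable. Indeed, the upper limit of the pointwise error is at most $(1+\|\mathbf x\|_\infty)E(\beta)$ for every small $\beta>0$. Weak stability also passes to subsequences and to vanishing perturbations.

## 3 Main results

We first treat bounded weights and then ask what happens without the bound. Table 1 summarizes the results.

**Table 1.** Memory of stably approximable targets. The theorems give the conditions on the activation.

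| | Direct parameterization | Reparameterized |
|---|---|---|
| Bounded weights, any depth | Exponential ([WL]; Thm 3.1) | Exponential (Thm 3.1) |
| Any weights, depth one | Exponential (Thm 3.3) | Exponential (Thm 3.3) |
| Any weights, greater depth | Can be polynomial at depth 4 (Thm 3.5) | Can be polynomial at depth 2 (Prop. 3.4) |

### 3.1 Curse of memory under every parameterization

**Theorem 3.1 (Curse of memory).** Let $\mathbf H$ have a weakly stable approximation by SSMs of depth $\ell$ with $\Theta:=\sup_m|\theta_m|_2<\infty$. This holds in particular for any stable bounded-weight approximation, under any parameterization. Then there is $\gamma>0$ such that, with

$$
\kappa(s)=L_0^{\ell}\,\Theta^{\ell+1}\frac{s^{\ell-1}}{(\ell-1)!}\,e^{-\gamma s},
$$

all $\mathbf x,\mathbf x'\in\mathcal X$ satisfy

$$
|H_t(\mathbf x)-H_t(\mathbf x')|\le\int_0^\infty\kappa(s)\,|x_{t-s}-x'_{t-s}|_2\,ds. \tag{3}
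$$

Consequently,

$$
\mathcal M(\mathbf H)(t)\le\sqrt d\,\kappa(t),\qquad t\ge0. \tag{4}
$$

If the approximation is $\beta_0$-stable under the direct parameterization, one may take $\gamma=\beta_0$.

The proof is in Appendix B.1. The last sentence recovers [WL, Theorem 3.3] without its hidden-state assumption. The new content is that the parameterization is arbitrary.

The argument of [WL] finds a uniform lower bound on the rates. Under a reparameterization no such bound need exist, so we proceed differently. Perturbing the weights that leave a layer shows that its rest output is bounded in Euclidean norm. Perturbing its biases then shows that it has boundedly many slow neurons. Finally, a vanishing change of bias moves each neuron whose rate tends to zero to a nearly flat part of $\sigma$. Such neurons contribute only constants to the limit.

### 3.2 Reparameterization does not enlarge the stable class

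**Theorem 3.2 (Characterization).** Let $\sigma$ be continuously differentiable, and fix the depth. The following are equivalent for a target $\mathbf H$.

1. $\mathbf H$ has a weakly stable approximation with bounded weights.
2. On compactly supported inputs, $\mathbf H$ is a pointwise limit of SSMs with uniformly bounded weights, uniformly bounded $|\bar z^k|_2$, and rates bounded away from zero.
3. For every continuous $f$ whose range contains $(-\infty,0)$, $\mathbf H$ has a locally stable approximation with bounded weights under $f$.

The proof is in Appendix B.2. The parameterizations $w$, $-e^w$ and $-\log(1+e^w)$ therefore give the same class of locally stably approximable targets. No other $f$ gives a larger one.

### 3.3 The role of the weight bound

For one layer, stability itself supplies the bounds that the proof needs.

**Theorem 3.3 (One layer, arbitrary weights).** Let $\ell=1$, and let $\sigma$ be continuously differentiable with $\sigma(0)=0<\sigma'(0)$. Suppose that $\mathbf H$ has a weakly stable approximation with $E(\beta)<\infty$ for some $\beta>0$. This holds in particular for any stable approximation, under any parameterization. Then (3) and (4) hold for some $\Theta<\infty$ and $\gamma>0$.

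The restriction to one layer is sharp.

**Proposition 3.4.** Let $\sigma(z)=z$, $d=1$ and $f(w)=-e^w$. There is a linear target with $\liminf_{t\to\infty}t^2\mathcal M(\mathbf H)(t)>0$ that two-layer SSMs approximate $\beta_0$-stably for every $\beta_0$.

The proofs are in Appendices B.3 and B.4.

### 3.4 Long memory without reparameterization

At greater depth, large weights make a reparameterization unnecessary. Write $(\rho*\mathbf x)_t=\int_0^\infty\rho(s)^\top x_{t-s}\,ds$. Let $\mathcal F$ be the class of targets with the following properties.

- **(F1)** There is $B$ such that $|H_t(\mathbf x)|\le B$ and $|\dot H_t(\mathbf x)|\le B$ for all $t$ and $\mathbf x$.
- **(F2)** For each $R$, the functions $t\mapsto\dot H_t(\mathbf x)$ with $\|\mathbf x\|_\infty\le R$ are uniformly equicontinuous.
- **(F3)** For each $R$ and $\epsilon>0$, there are $\rho_1,\dots,\rho_q\in L^1$ and a continuous $F$ such that $|H_t(\mathbf x)-F((\rho_1*\mathbf x)_t,\dots,(\rho_q*\mathbf x)_t)|\le\epsilon$ whenever $\|\mathbf x\|_\infty\le R$.

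Condition (F3) is a fading-memory condition in the spirit of Boyd and Chua (1985). It imposes no rate of decay.

**Theorem 3.5 (Stable approximation by self-calibration).** Let $\sigma=\tanh$ and $f(w)=w$. Every $\mathbf H\in\mathcal F$ is approximated by a sequence of four-layer SSMs with

$$
E(\beta)=0\qquad\text{for all }\beta\ge0 .
$$

The proof is in Appendix B.5. The first layer filters the input with rates that the perturbation has made unknown. A neuron's rate can be computed from its input, its state and the derivative of its state. The second layer measures these quantities in a way that is insensitive to its own perturbation. The third layer combines the filters with coefficients adapted to the measured rates, and the fourth smooths the result.

Both the weights and the hidden states grow with $m$. The theorem marks a limit of inverse approximation results and is not a training method.

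## 4 Examples

**A linear target with polynomial memory.** The synthetic task of [WL] has kernel $\rho(t)=(1+t)^{-1.1}$, so $\mathcal M(\mathbf H)=\rho$. By Theorem 3.3, no sequence of one-layer linear or tanh SSMs approximates it stably, whatever the weights and parameterization. By Theorem 3.1, no bounded-weight sequence of any fixed depth does so either.

The positive result [WL, Theorem 3.5] is argued in a simplified setting where input weights and biases are not perturbed. Its proof also assumes $\sup_m\sum_i1/|f(w_i)|<\infty$, which keeps the rates away from zero. This example shows that the result, and the universality of stable approximation in Table 1 of [WL], do not extend to the full Definition 2.3.

**A nonlinear target with polynomial memory.** With the same $\rho$ and $d=1$, let

$$
g_t=\int_0^\infty e^{-s}x_{t-s}\,ds,\qquad H_t(\mathbf x)=\int_0^\infty\rho(s)\tanh(g_{t-s})\,ds .
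$$

Then $\dot H=\rho(0)\tanh g+\rho'*\tanh g$, and $g$ is $2R$-Lipschitz when $\|\mathbf x\|_\infty\le R$. This gives (F1) and (F2), and Riemann sums give (F3). For the input $\mathbf u^x$ we have $g_t=x(1-e^{-t})$, so

$$
\tfrac12\tanh(1-e^{-t})\,\rho(t)\le\mathcal M(\mathbf H)(t)\le\int_0^t\rho(t-s)e^{-s}\,ds .
$$

The memory is thus of order $t^{-1.1}$, yet Theorem 3.5 applies. So Theorem 3.1 needs its weight bound even under the direct parameterization.

**The rate $\gamma$.** Take one linear neuron with $U=c=1$ and rate $\lambda\le1$. Under $f(w)=-e^w$ it is a $\beta_0$-stable approximation of itself for every $\beta_0$. Hence, for general $f$, there is no lower bound on $\gamma$ in terms of $\beta_0$ and $\Theta$.

**Local and global stability.** Take $m$ tanh neurons of rate one, with all input and readout weights equal to $m^{-1/2}$. The output $\sqrt m\tanh(g/\sqrt m)$ tends to $g$, so $g$ satisfies condition 2 of Theorem 3.2. No bounded functional approximates $g$ in the norm (2). The word "locally" in that theorem is therefore necessary.

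## 5 Related works

**RNN.** Li et al. (2021) identified the curse of memory for linear RNNs. Wang et al. (2024) introduced stable approximation and a nonlinear memory function, and proved an inverse theorem for nonlinear RNNs. They also proposed reparameterization as a remedy. Song (2026) quantifies how small the contraction margin must be to forecast a target with algebraic memory. That result assumes a margin, whereas Theorem 3.1 derives an effective one.

**SSM.** Wang and Xue (2023) proved universality of layered SSMs and exponential memory decay for individual models. The closest work is [WL]. We use its framework and its device of perturbing the readout to learn about hidden states. Our results do not concern its analysis of gradient scales.

Zucchet and Orvieto (2024) showed, for linear recurrences with stationary random inputs, that hidden states and their sensitivities grow as memory lengthens. They recommend input normalization together with reparameterization. The large gain of slow neurons drives our proof too. We turn it into a constraint on the target, for deep nonlinear models whose activations may saturate.

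**Fading memory.** Approximation by linear filters followed by a static nonlinearity is classical (Boyd and Chua, 1985). Theorem 3.5 makes this scheme insensitive to perturbations of all weights. Its proof uses the complex-analytic argument for the Müntz–Szász theorem, and the standard way of obtaining polynomials from finite differences of an activation (Leshno et al., 1993).

## 6 Conclusion

With bounded weights, stable approximation by SSMs forces exponential forgetting under every parameterization of the recurrent weights. On bounded inputs, the usual parameterizations give the same stable class. Depth combined with unbounded weights does lift the restriction.

Our results concern real diagonal recurrences and parameterizations of the recurrent weights alone. They do not cover schemes that also rescale input weights and biases by the rates. For the direct parameterization with unbounded weights, we leave depths two and three open.

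## A Theoretical backgrounds

### A.1 Deviations from rest

Suppose that $\mathbf x$ vanishes on $(-\infty,t_0]$. The deviations $\eta^k=h^k-\bar h^k$ and $\zeta^k=z^k-\bar z^k$ satisfy $\zeta^0=x$ and

$$
\eta^k_t=\int_{t_0}^te^{\Lambda^k(t-s)}U^k\zeta^{k-1}_s\,ds,\qquad \zeta^k_t=\sigma(\bar h^k+\eta^k_t)-\sigma(\bar h^k). \tag{5}
$$

Measure signals on $[t_0,t_0+T]$ by $\sup_t|\cdot|_2$. Then $\zeta^{k-1}\mapsto\eta^k$ is $T|U^k|_2$-Lipschitz, and $\zeta^{k-1}\mapsto\zeta^k$ is $L_0T|U^k|_2$-Lipschitz. Both maps send zero to zero. We call this the *window bound*. It does not depend on rates, biases or widths.

### A.2 Fast neurons

Put $(\mathcal K_av)_t=a\int_0^\infty e^{-as}v_{t-s}\,ds$. For bounded continuous $v$,

$$
\tfrac{d}{dt}\mathcal K_av=a(v-\mathcal K_av). \tag{6}
$$

If $v$ is also Lipschitz, both sides equal $\mathcal K_a\dot v$. In particular, $\|v-\mathcal K_av\|_\infty\le\|\dot v\|_\infty/a$.

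Consider a neuron with rate $a\ge2\beta$ and drive $av$. Change its rate to $\tilde a$ with $|\tilde a-a|\le\beta$, and change its drive by at most $C$. Since $\int_0^\infty|e^{-as}-e^{-\tilde as}|\,ds=|1/a-1/\tilde a|$, its state satisfies

$$
\|h-\mathcal K_av\|_\infty\le 2(\beta\|v\|_\infty+C)/a . \tag{7}
$$

Likewise, $\|\mathcal K_{\tilde a}v-\mathcal K_av\|_\infty\le4\beta\|v\|_\infty/a$.

## B Proofs for theorems and lemmas

The two auxiliary lemmas are stated and proved in Appendix B.6. We often omit the index $m$.

### B.1 Proof for Theorem 3.1

We may assume $\mathbf H\ne0$.

**Step 1: the rest outputs are bounded.** We prove the following by downward induction on $k$.

> $(\mathrm B_k)$ There are $K,\beta>0$ such that, for all large $m$, every $\beta$-perturbation of $\theta_m$ that fixes the recurrent matrices has $|\bar z^k|_2\le K$.

Suppose that $(\mathrm B_k)$ fails. After passing to a subsequence and a vanishing perturbation, we have $|\bar z^k|_2\to\infty$. The new sequence is weakly stable and has bounded weights. If $k<\ell$, it inherits $(\mathrm B_{k+1})$.

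If $k=\ell$, add $\bar z^\ell/|\bar z^\ell|_2^2$ to $c$. This vanishing perturbation changes the output at the zero input by $1$, which contradicts weak stability. This case uses no weight bound.

Now let $k<\ell$. Fix $T>0$, an integer $J\ge1$, and a compactly supported $\mathbf x$ that vanishes on $(-\infty,0]$. Define

$$
D_i=\int_0^T|(U^{k+1}\zeta^k_s)_i|\,ds .
$$

By (5), $|\eta^{k+1}_{t,i}|\le D_i$ on $[0,T]$. Minkowski's inequality and the window bound give $|D|_2\le C$. Here and below, $C$ is independent of $m$ and $J$.

For $0\le p\le2J$, consider adding to $U^{k+1}$ the matrix

$$
\Delta_p=-p\,\Lambda^{k+1}D\,(\bar z^k)^\top/|\bar z^k|_2^2 .
$$

Its norm tends to zero as $m\to\infty$. It leaves layers $1,\dots,k$ unchanged and shifts $\bar h^{k+1}$ by exactly $pD$. By (5), it changes $\eta^{k+1}$ by $o(1)$ in Euclidean norm on $[0,T]$.

By $(\mathrm B_{k+1})$, we have $|\sigma(\bar h^{k+1}+pD)|_2\le K$ for $p=0$ and $p=2J$ when $m$ is large. The constant $K$ does not depend on $J$. Lemma B.1 therefore gives a value $p=p_m$ for which the perturbed model satisfies

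$$
\sup_{0\le t\le T}|\zeta^{k+1}_t|_2\le 2K/\sqrt J+o(1).
$$

Applying the window bound to the later layers of this model gives

$$
|\widehat H_T(\mathbf x)-\widehat H_T(\mathbf 0)|\le CK/\sqrt J+o(1).
$$

By weak stability, the left side tends to $|H_T(\mathbf x)|$. Letting $J\to\infty$ gives $H_T(\mathbf x)=0$. Causality, time-homogeneity and density of compactly supported inputs now give $\mathbf H=0$, a contradiction.

We fix $K$ and $\beta$ that work for all layers.

**Step 2: there are boundedly many slow neurons.** Choose $s_0$ with $\sigma(s_0)\neq0$, and an integer $n$ with $\sqrt n\,|\sigma(s_0)|>K$. Put

$$
\epsilon=\frac{\beta}{\sqrt n\,(1+|s_0|)}.
$$

The rest drive $q=U^k\bar z^{k-1}+b^k$ satisfies $|q|_2\le\Theta(K+1)$. Suppose that $n$ neurons of layer $k$ had both $|q_i|\le\epsilon$ and $\lambda_i\le\epsilon$. Adding $\lambda_is_0-q_i$ to their biases would be a $\beta$-perturbation that puts their rest states at $s_0$. This contradicts $(\mathrm B_k)$.

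So each layer has at most $N:=n+\Theta^2(K+1)^2/\epsilon^2$ rates in $(0,\epsilon]$.

**Step 3: freezing the slowest neurons.** From here on we use only weak stability, the bounds $(\mathrm B_k)$, the conclusion of Step 2, and $|U^k|_2,|c|_2\le\Theta$.

In each layer, list the rates in $(0,\epsilon]$ in increasing order. Pass to a subsequence on which the length of each list is constant and each entry converges. We obtain sets $S^k_m$ of at most $N$ neurons, whose largest rate $\mu_m$ tends to zero. All other rates are at least some $\gamma>0$.

Fix an integer $r$. Consider times $t\le r$ and inputs with $\|\mathbf x\|_\infty\le r$ that vanish on $(-\infty,-r]$. The window bound gives $|\eta^k_t|_2\le C_r$, whatever the biases. Let $D^k$ equal $C_r$ on $S^k_m$ and zero elsewhere.

Fix $J$, and treat the layers in the order $k=1,\dots,\ell$. Adding $-p\Lambda^kD^k$ to $b^k$ shifts $\bar h^k$ by $pD^k$. It changes neither $\eta^k$ nor the earlier layers. For $0\le p\le 2J$, its size is at most $2JC_r\sqrt N\mu_m$. So for large $m$, the bound $(\mathrm B_k)$ applies to all these models. Lemma B.1 gives a choice of $p$ such that

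$$
\big|\zeta^k_t|_{S^k_m}\big|_2\le2K/\sqrt J
$$

for all the inputs and times considered.

After making these $\ell$ changes, define the *frozen model* by holding the outputs of the neurons in every $S^k_m$ at their rest values. By the window bound, freezing changes the final output by at most $C'_r/\sqrt J$, with $C'_r$ independent of $J$ and $m$.

Choose $J$ so that this is at most $1/r$. Then choose $m=m_r>m_{r-1}$ so large that the bias changes are at most $\min(\beta,1/r)$. These changes form a vanishing perturbation. Hence, as $r\to\infty$, the frozen models converge to $\mathbf H$ on every compactly supported input.

**Step 4: the estimate.** Run a frozen model on $\mathbf x$ and $\mathbf x'$, and put $d_k(t)=|z^k_t(\mathbf x)-z^k_t(\mathbf x')|_2$. Frozen neurons contribute nothing to $d_k$, and the other rates are at least $\gamma$. Therefore

$$
d_k(t)\le L_0\Theta\int_0^\infty e^{-\gamma s}d_{k-1}(t-s)\,ds .
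$$

Iterating and using $|c|_2\le\Theta$ gives (3) for the frozen models. It passes to $\mathbf H$ on compactly supported inputs, and then to all of $\mathcal X$ by continuity.

By dominated convergence, (3) shows that $H_t(\mathbf u^x)$ is well defined and that (3) holds for Heaviside inputs. Comparing $\mathbf u^x$ with its shift gives

$$
|H_{t+\tau}(\mathbf u^x)-H_t(\mathbf u^x)|\le|x|_2\int_t^{t+\tau}\kappa(s)\,ds ,
$$

which proves (4).

Finally, suppose that $f(w)=w$ and $E(\beta_0)<\infty$. Then all rates exceed $\beta_0$ for large $m$. Step 4 applies to the original models with $\gamma=\beta_0$. ∎

### B.2 Proof for Theorem 3.2

The implication $3\Rightarrow1$ was noted after Definition 2.4.

**$1\Rightarrow2$.** If $\mathbf H=0$, take a fixed model with $c=0$. Otherwise, take the frozen models of Appendix B.1. Give each frozen neuron rate $\gamma$, zero input weights and bias $\gamma s_0$. Multiply its outgoing weights by $\bar z_i/\sigma(s_0)$, where $\bar z_i$ is its frozen output.

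This realizes the frozen model as an ordinary SSM with rates at least $\gamma$. Each layer has at most $N$ frozen neurons, and $|\bar z_i|\le K$. So the weights and rest outputs remain bounded.

**$2\Rightarrow3$.** Let the rates lie in $[\gamma,\Theta]$, and let $\Theta$ bound the weights.

*Continuity in the weights.* Consider inputs bounded by $R$ and changes of $\theta_m$ of size at most $\gamma/2$. With bars denoting the unperturbed rest values,

$$
|h^k_t|_2\le\tfrac2\gamma\sup_s|U^kz^{k-1}_s+b^k|_2,\qquad |z^k_t|_2\le|\bar z^k|_2+L_0|h^k_t-\bar h^k|_2 .
$$

By induction, $h^k$, $z^k$ and $\dot h^k$ are bounded in Euclidean norm, uniformly in $m$. Subtracting the equations (1) for two sets of weights shows, by the same induction, that they are uniformly Lipschitz in $\theta$.

We have $\frac d{dt}\widehat H=c^\top(\sigma'(h^\ell)\circ\dot h^\ell)$, and $\sigma'$ is uniformly continuous on bounded intervals. Hence the maps $\theta\mapsto\widehat{\mathbf H}(\cdot;\theta)$ have a common modulus of continuity in the norm (2) restricted to $\|\mathbf x\|_\infty\le R$.

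Choose all the variables $w$ in one compact interval whose image under $f$ contains $[-\Theta,-\gamma]$. By uniform continuity of $f$ near that interval, there is $\beta_0>0$ such that $\beta_0$-perturbations change $\theta_m$ by at most $\gamma/2$. This $\beta_0$ does not depend on $R$. Every $\beta'$-perturbation is within $\beta'-\beta$ of a $\beta$-perturbation when $\beta<\beta'$. Thus, once we show $E_m(0)\to0$, the restricted errors $E_m$ are bounded and equicontinuous on $[0,\beta_0]$. Their upper limit is then finite and continuous.

*Convergence.* Let $P_R$ consist of pairs formed by a measurable past $x|_{(-\infty,0)}$ and a present value $x_0$, both bounded by $R$. With the weak-$*$ topology on pasts, $P_R$ is compact and metrizable.

Suppose that $\mathbf x^{(n)}\to\mathbf x$ in $P_R$. For $t\le0$,

$$
\sup_m|h^1_t(\mathbf x^{(n)})-h^1_t(\mathbf x)|_2\le\sqrt d\,\Theta\sup_{\lambda\in[\gamma,\Theta]}\Big|\int_0^\infty e^{-\lambda s}(x^{(n)}_{t-s}-x_{t-s})\,ds\Big|_2 .
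$$

The right side tends to zero because these exponentials form a compact subset of $L^1$. Dominated convergence carries this to the later layers, uniformly in $m$. By (1), the outputs and their derivatives at time zero are therefore equicontinuous on $P_R$.

The Arzelà–Ascoli theorem and a diagonal argument give a subsequence on which both converge uniformly on every $P_R$. By time-homogeneity, the convergence is uniform in $t$. The limit of the outputs is continuous on $\mathcal X$ and agrees with $\mathbf H$ on a dense set, so it is $\mathbf H$. The limit of the derivatives is then $\dot{\mathbf H}$. Hence the restricted errors satisfy $E_m(0)\to0$. ∎

### B.3 Proof for Theorem 3.3

The case $k=\ell$ of Step 1 gives $(\mathrm B_1)$. Each SSM has finite norm (2), so $E(\beta)<\infty$ implies that $\mathbf H$ does too. After decreasing $\beta$, we may assume that for large $m$ all $\beta$-perturbations of $(U,b,c)$ satisfy $|\bar z|_2\le K$ and $\|\widehat{\mathbf H}\|_{W^{1,\infty}}\le K_0$.

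**A bound on the instantaneous gain.** Take such a perturbed model, and let $h$ be its state at time zero under an input $\mathbf x$. Add a continuous spike of height $r$ to coordinate $j$ of the input at time zero. As the width of the spike shrinks, the state tends to $h$. The output derivative then changes by $r\sum_ic_i\sigma'(h_i)U_{ij}$, and it remains bounded by $K_0(1+\|\mathbf x\|_\infty+r)$. Letting $r\to\infty$ gives

$$
\Big|\sum_ic_i\,\sigma'(h_i)\,U_{ij}\Big|\le K_0 . \tag{8}
$$

**The entries of $U$ and $c$ are bounded.** A neuron with a nonzero input row can be driven to any real state. If $U_{ij}\ne0$, drive $h_i$ to zero and compare (8) before and after adding $\beta$ to $c_i$. This gives $\beta\sigma'(0)|U_{ij}|\le2K_0$.

Next, increase $|U_{i1}|$ by $\beta$, and let $\tilde h_i$ be the new state of neuron $i$. Under a common input, the other neurons are unaffected. With $L=\sup\sigma'$, comparison in (8) gives

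$$
|c_i|\big(\sigma'(\tilde h_i)(|U_{i1}|+\beta)-L|U_{i1}|\big)\le2K_0 .
$$

Since $\tilde h_i$ can take any value, $|c_i|\le2K_0/(L\beta)$.

**The norms of $U$ and $c$ are bounded.** Choose $\delta>0$ with $\sigma'\ge\sigma'(0)/2$ on $[-\delta,\delta]$. Then $|\sigma(s)|\ge s_1:=\delta\sigma'(0)/2$ whenever $|s|\ge\delta$. By $(\mathrm B_1)$, all but $K^2/s_1^2$ neurons have $|\bar h_i|\le\delta$.

The rest state does not depend on $U$ or $c$. Apply (8) at rest, perturbing first $c$ and then one column of $U$. This gives

$$
|\sigma'(\bar h)\circ U_{\cdot j}|_2\le 2K_0/\beta,\qquad|\sigma'(\bar h)\circ c|_2\le2K_0/\beta .
$$

These inequalities control the neurons with $|\bar h_i|\le\delta$, and the entrywise bounds control the others. So $|U|_2,|c|_2\le\Theta$ for some $\Theta$ independent of $m$.

**There are boundedly many slow neurons.** Fix $n>K^2/s_1^2$. Suppose that $n$ neurons had rates at most $\beta/(\delta\sqrt n)$. Moving each of their biases away from zero by $\beta/\sqrt n$ would give $|\bar h_i|\ge\delta$ for all of them. This contradicts $(\mathrm B_1)$.

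Steps 3 and 4 of Appendix B.1 now apply. ∎

### B.4 Proof for Proposition 3.4

Let $\mathbf H$ be convolution with

$$
\rho(t)=\sum_{j\ge1}j^{-3}\big(e^{-t/j}-e^{-2t/j}\big).
$$

This kernel is integrable and all its terms are nonnegative. The terms with $t\le j\le2t$ show that $\liminf t^2\rho(t)>0$.

In model $m$, the first layer has rates $1/j$ and $2/j$ for $j\le m$, and all its input weights equal $m$. The second layer is one neuron of rate $A=m^5$. Its input weights are $\pm Aj^{-3}/m^2$, with the signs of the terms of $\rho$. The readout is $m$, and the biases are zero.

A $\beta$-perturbation multiplies the rates by factors $e^{\delta_j}$, $e^{\delta_j'}$ and $e^{\delta_0}$, with exponents in $[-\beta,\beta]$. We estimate the other changes in the norm (2), with constants depending on $\beta$. The vectors $z^1$ and $\dot z^1$ have Euclidean norm $O(m^{5/2})(1+\|\mathbf x\|_\infty)$. So the changes of $U^2$ and $b^2$ contribute $O(m^{7/2}/A)$. The changes of $U^1$, $b^1$ and $c$ contribute $O(1/m)$, because $\sum_jj^{-3}\cdot j<\infty$.

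Up to $O(1/m)$, the perturbed model is therefore $\mathcal K_{Ae^{\delta_0}}(\rho_\delta*\mathbf x)$, where

$$
\rho_\delta(t)=e^{-\delta_0}\sum_{j\ge1}j^{-3}\Big(\exp(-e^{\delta_j}t/j)-\exp(-2e^{\delta'_j}t/j)\Big).
$$

The exponents with $j>m$ may be chosen freely in $[-\beta,\beta]$, since their terms contribute $O(1/m)$.

We have $\rho_\delta(0)=0$. The derivative $\rho_\delta'$, extended by zero to negative times, has uniformly bounded $L^1$ norm and variation. So removing the filter $\mathcal K$ costs $O(1/A)$, and

$$
E(\beta)=\sup_{|\delta|_\infty\le\beta}\big(\|\rho_\delta-\rho\|_{L^1}+\|\rho_\delta'-\rho'\|_{L^1}\big).
$$

In this norm, the $j$th term of $\rho_\delta$ is Lipschitz in $\delta$ on bounded sets, with constant $O(j^{-2})$. Hence $E$ is finite and continuous, and $E(0)=0$. ∎

### B.5 Proof for Theorem 3.5

Fix $\beta>0$. It suffices to construct models whose $\beta$-perturbations all have arbitrarily small error. We can then choose $\theta_m$ with $E_m(m)\le1/m$.

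All estimates below are uniform in time and over $\beta$-perturbations. All nominal rates will exceed $2\beta$. In Steps 1–3, $R>0$ and $\epsilon\in(0,1)$ are given.

**Step 1: reduction to measuring rates and filters.** Let $a_i=(2\beta+1)i$ and $I_i=[a_i-\beta,a_i+\beta]$. For $\lambda_{ij}\in I_i$, put

$$
g_{ij}(t)=\int_0^\infty e^{-\lambda_{ij}s}x^j_{t-s}\,ds ,
$$

where $x^j$ is coordinate $j$ of the input. Apply Lemma B.2 to each coordinate of each kernel in (F3). We obtain $N$ and a continuous function $G$ such that

$$
\Big|G\big((\lambda_{ij},g_{ij}(t))_{i\le N,\,j\le d}\big)-H_t(\mathbf x)\Big|\le\epsilon/2 \tag{9}
$$

for all $\|\mathbf x\|_\infty\le R$ and **all** choices $\lambda_{ij}\in I_i$.

**Step 2: two layers measure these quantities.** We use parameters $u$, $1/\delta$, $A$ and $A'$, which are taken large in this order. The neurons are as follows.

| Layer | Neuron | Rate | Drive |
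|---|---|---|---|
| 1 | memory, for each $i\le N$ and $j\le d$ | $a_i$ | $u(x^j+R+1)$ |
| 1 | input, for each $j\le d$ | $A$ | $Ax^j$ |
| 2 | copy, for each first-layer output $z$ | $A'$ | $A'z$ |
| 2 | probe, for each memory output $z$ and grid point $\xi$ | $A$ | $A^2(z-\xi)$ |

The points $\xi$ form a uniform grid of $[-1,1]$ with mesh $\delta$. For $\|\mathbf x\|_\infty\le R$, a perturbation changes each drive by at most

$$
\beta\big(1+\max\{\sqrt d\,R,\sqrt{d(N+1)}\}\big).
$$

This bound is independent of the four parameters. So are the constants in $O(\cdot)$ in this step, except as shown by subscripts.

Consider a memory neuron with actual rate $\lambda\in I_i$, state $h$ and output $z$. Put $p=h/u$, and let $g=g_{ij}$ be the filter with this rate. Then

$$
\dot p=x^j+R+1-\lambda p+O(1/u),\qquad p=g+\frac{R+1}{\lambda}+O(1/u).
$$

Both $p$ and $\dot p$ are bounded. Since $x^j+R+1\ge1$, we have $p\ge1/(2\lambda)$ for large $u$. Applying $\mathcal K_A$ to the first equation gives

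$$
\lambda=\frac{\mathcal K_Ax^j+R+1-\mathcal K_A\dot p}{p}+O\Big(\frac1u+\frac1A\Big),\qquad g=p-\frac{R+1}\lambda+O\Big(\frac1u\Big). \tag{10}
$$

Fix $u$ large. Then $z=\tanh(up)$ is Lipschitz in time and stays in a compact subset of $(-1,1)$. Hence

$$
p=\frac{\operatorname{artanh}z}{u},\qquad\mathcal K_A\dot p=\frac{\mathcal K_A\dot z}{u(1-z^2)}+O_u(1/A). \tag{11}
$$

By (7), the state of input neuron $j$ is $\mathcal K_Ax^j+O(1/A)$. It remains to measure $\mathcal K_A\dot z$.

A probe with actual rate $\tilde A$ has state

$$
v_\xi=\frac{A^2}{\tilde A}\,\mathcal K_{\tilde A}(z-\xi)+O(1/A).
$$

By (6), $\mathcal K_{\tilde A}z=z-\tilde A^{-1}\mathcal K_{\tilde A}\dot z$. Therefore

$$
A(z-\xi)-v_\xi=\frac A{\tilde A}(\tilde A-A)(z-\xi)+\mathcal K_A\dot z+O_u(1/A).
$$

The first term on the right is unknown, but its size is at most $2\beta|z-\xi|$. We make it small by reading only the probes whose grid point is near the current value of $z$. With $\chi_\xi$ the piecewise linear hat functions of the grid,

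$$
\sum_\xi\chi_\xi(z)\big(A(z-\xi)-v_\xi\big)=\mathcal K_A\dot z+O(\delta)+O_u(1/A). \tag{12}
$$

Choose $u$, then $\delta$, then $A$. Equations (10)–(12) express every pair $(\lambda_{ij},g_{ij}(t))$, to any prescribed accuracy, as a continuous function of the first-layer outputs and the probe states. This function does not depend on the perturbation. We project each estimate of $\lambda_{ij}$ onto $I_i$.

With these three parameters fixed, all first-layer outputs are uniformly Lipschitz in time and stay in a compact subset of $(-1,1)$. By (7), the copy states equal them up to $O_{u,A}(1/A')$. All second-layer states are uniformly bounded, so $\operatorname{artanh}$ recovers them continuously from $z^2_t$.

Take $A'$ large and compose these estimates with $G$. Clip the arguments of $\operatorname{artanh}$ and the denominators outside their relevant ranges, and clip the result to $[-B,B]$. By (9), we obtain a continuous function $\Phi:[-1,1]^{n_2}\to[-B,B]$, where $n_2$ is the width of layer two, such that

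$$
|\Phi(z^2_t)-H_t(\mathbf x)|\le\epsilon\qquad\text{for }\|\mathbf x\|_\infty\le R. \tag{13}
$$

**Step 3: the third layer evaluates $\Phi$ with small outputs.** Approximate $\Phi$ on the cube by a polynomial. Choose $n\ge1$, at least its degree, with $\tanh^{(n)}(0)\ne0$. This is possible because $\tanh$ is analytic and not a polynomial. By polarization, the polynomial is a linear combination of $n$th powers of affine functions. Moreover,

$$
\tau^{-n}\sum_{j=0}^n(-1)^{n-j}\binom nj\tanh(j\tau s)\longrightarrow\tanh^{(n)}(0)\,s^n\qquad(\tau\to0),
$$

uniformly for bounded $s$. The number of terms does not depend on $\tau$, and each argument of $\tanh$ tends to zero. So there are affine functions $l_\nu$ and numbers $\alpha_\nu$ such that, on the cube,

$$
\Big|\Phi-\sum_\nu\alpha_\nu\tanh l_\nu\Big|\le\epsilon,\qquad\sum_\nu\tanh^2l_\nu\le\epsilon^2/4 .
$$

Give neuron $\nu$ of layer three the rate $A''$ and the drive $A''l_\nu(z^2)$. For inputs of any size, both $z^2$ and $\mathcal K_{A''}z^2$ lie in the cube. By (7), the state of this neuron is $l_\nu(\mathcal K_{A''}z^2)+O(1/A'')$, with a constant depending on the earlier choices. For $\|\mathbf x\|_\infty\le R$, the signal $z^2$ is also uniformly Lipschitz in time.

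Put $y=\sum_\nu\alpha_\nu z^3_\nu$. For large $A''$, (13) gives

$$
|z^3_t|_2\le\epsilon\ \text{ and }\ |y_t|\le B+2\epsilon\ \text{ for all }\mathbf x,\qquad |y_t-H_t(\mathbf x)|\le3\epsilon\ \text{ for }\|\mathbf x\|_\infty\le R. \tag{14}
$$

**Step 4: the last layer.** Let $a$ be large, and carry out Steps 1–3 with $R=a^2$ and $\epsilon=a^{-2}$. Layer four is one neuron with rate $a$, drive $\sqrt a\,y$ and readout $\sqrt a$. In this step, constants depend only on $B$ and $\beta$.

The perturbed drive is $\sqrt a\,\tilde y+\tilde b$, where $|\tilde b|\le\beta$ and, by (14), $|\tilde y-y|\le\beta\epsilon/\sqrt a$. With actual rate $\tilde a$, the state is

$$
h^4=\frac{\sqrt a\,\mathcal K_{\tilde a}\tilde y+\tilde b}{\tilde a}=O(a^{-1/2}).
$$

The perturbed readout is $\sqrt a+O(1)$. Expanding $\tanh$ at zero and using (6), we get for all inputs

$$
\widehat H=\mathcal K_{\tilde a}\tilde y+O(a^{-1/2}),\qquad \tfrac d{dt}\widehat H=\big(1+O(a^{-1/2})\big)\,\tilde a\,(\tilde y-\mathcal K_{\tilde a}\tilde y).
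$$

These quantities are $O(1)$ and $O(a)$ respectively. By (F1), inputs with $\|\mathbf x\|_\infty>a^2$ therefore contribute $O(1/a)$ to the error in (2).

For $\|\mathbf x\|_\infty\le a^2$, we have $\tilde y=H+O(a^{-2})$. Then (6) and (F1) give

$$
\widehat H=H+O(a^{-1/2}),\qquad\tfrac d{dt}\widehat H=\mathcal K_{\tilde a}\dot H+O(a^{-1/2}).
$$

Finally, consider $|\mathcal K_{\tilde a}\dot H-\dot H|/(1+\|\mathbf x\|_\infty)$. By (F2), it tends to zero uniformly on each fixed ball $\|\mathbf x\|_\infty\le R_0$ as $a\to\infty$. Outside that ball it is at most $2B/(1+R_0)$. It therefore tends to zero uniformly in $\mathbf x$.

Thus the error (2) tends to zero as $a\to\infty$, uniformly over all $\beta$-perturbations. ∎

### B.6 Lemmas

**Lemma B.1 (A nearly flat step).** Let $h,D\in\mathbb R^n$ with $D\ge0$, and let $J\ge1$ be an integer. Suppose that $|\sigma(h)|_2\le K$ and $|\sigma(h+2JD)|_2\le K$. Then there is $p\in\{1,3,\dots,2J-1\}$ such that

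$$
|\sigma(h+pD+\eta)-\sigma(h+pD)|_2\le2K/\sqrt J
$$

whenever $|\eta_i|\le D_i$ for all $i$.

*Proof.* The vectors $v_j=\sigma(h+2jD)-\sigma(h+(2j-2)D)$ have nonnegative entries. Hence

$$
\sum_{j=1}^J|v_j|_2^2\le\Big|\sum_{j=1}^Jv_j\Big|_2^2\le4K^2 .
$$

Choose $j$ with $|v_j|_2\le2K/\sqrt J$, and put $p=2j-1$. By monotonicity, the difference in the statement is bounded entrywise in absolute value by $v_j$. ∎

**Lemma B.2 (Exponential sums with uncertain rates).** Let $I_i$ be the intervals of Appendix B.5. For $\rho\in L^1(0,\infty)$ and $\epsilon>0$, there are $N$ and a continuous map $\alpha:\prod_{i\le N}I_i\to\mathbb R^N$ such that

$$
\int_0^\infty\Big|\rho(s)-\sum_{i\le N}\alpha_i(\lambda)e^{-\lambda_is}\Big|\,ds<\epsilon\qquad\text{for all }\lambda\in\prod_{i\le N}I_i .
$$

*Proof.* Fix $\lambda\in\prod_{i\ge1}I_i$. Its entries are distinct and at least $1$, and $\sum_i1/\lambda_i=\infty$.

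Suppose that $\phi\in L^\infty(0,\infty)$ annihilates every $e^{-\lambda_is}$. Its Laplace transform is bounded and analytic on $\operatorname{Re}\omega>1/2$, and vanishes at each $\lambda_i$. The map $\omega\mapsto1-1/\omega$ takes this half-plane onto the unit disc. The zeros $z_i$ of a nonzero bounded analytic function on the disc satisfy $\sum_i(1-|z_i|)<\infty$ (Rudin, 1987, Theorem 15.23). Here that sum includes $\sum_i1/\lambda_i$, so the transform vanishes and $\phi=0$.

By the Hahn–Banach theorem, some finite combination of the $e^{-\lambda_is}$ has distance less than $\epsilon$ from $\rho$. The same coefficients work on a neighborhood of $\lambda$ that restricts only finitely many coordinates. By compactness, finitely many such neighborhoods cover $\prod_{i\ge1}I_i$. They involve only the first $N$ coordinates, for some $N$.

Combine their coefficient vectors by a subordinate continuous partition of unity on $\prod_{i\le N}I_i$. Convexity of the $L^1$ norm preserves the error bound. ∎
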